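# An accelerated method for Poisson data reconstruction, with an application to the inexact Bregman iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every step of the Bregman iteration for Poisson data minimizes a Kullback–Leibler divergence plus a regularization term. The gradient of this divergence has no uniform Lipschitz constant, and the known error bounds for first order methods that hold uniformly in the imaging matrix are of order $1/k$. We show that this order can be improved. For any nonnegative imaging matrix and any nonnegative background, zero included, we minimize the divergence with error $O(N\log n/k^2)$ in $k$ iterations. Here $N$ is the total count, $n$ is the number of pixels and the constant is absolute. An iteration costs $O(\log(nk))$ matrix–vector products. With a Total Variation term of weight $\beta$ and a matrix with unit column sums, the method is still explicit and reaches a duality gap $O(N\log n\,(1/k^2+\beta/k))$. The same bound holds for every subproblem of an inexact Bregman iteration, and the dual output supplies the $\epsilon$-subgradient needed by the next subproblem. For $0\le\beta\le1$, both terms are optimal, up to logarithmic factors, among methods built from matrix–vector products and componentwise operations.

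**Keywords.** Poisson noise, Kullback–Leibler divergence, Acceleration, Inexact Bregman iteration, Total Variation, Complexity.

## 1. Introduction

We study the cost of restoring an image $x\in\mathbb R^n$, $n\ge2$, from a vector $g\in\mathbb R^m$ of Poisson counts with mean $Hx+b$. The imaging matrix $H$ and the background $b$ are nonnegative. Up to a constant, the negative log-likelihood is the generalized Kullback–Leibler (KL) divergence

$$f_0(x)=\sum_i\Big(g_i\log\frac{g_i}{(Hx+b)_i}+(Hx+b)_i-g_i\Big),\tag{1}$$

and a restored image is usually computed from the model

$$\min_{x\ge0}\ f_0(x)+\beta f_1(x),\tag{2}$$

where $f_1$ is a convex regularization term [1], such as the Total Variation (TV) [2]. Throughout, $H$ has no zero column, $f_0$ is finite at positive vectors, and the total count $N=\sum_i g_i$ is positive.

The Bregman iteration [3, 4] reduces the loss of contrast caused by $f_1$. It solves a sequence of problems

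$$\min_{x\ge0}\ f_0(x)+\beta\big(f_1(x)-\langle p,x\rangle\big),\tag{3}$$

where $p$ is a subgradient of $f_1$ at the previous solution. Benfenati and Ruggiero [5] showed that these subproblems may be solved approximately, if the inner solver returns an $\epsilon$-subgradient. They single out the efficiency of that solver as the decisive issue, and they use the methods of [6, 7]. Their analysis does not bound the work that a subproblem requires.

The difficulty is present already for $\beta=0$. Accelerated gradient and primal–dual methods [8, 9] reduce the error due to a smooth term at the rate $1/k^2$, with a factor equal to the Lipschitz constant of its gradient. For (1), the standard bound for this constant is $\|H\|^2\max_i g_i/b_i^2$, which is infinite without background. The Richardson–Lucy, or EM, iteration [10, 11] needs no such constant, but its error bound is $O(N\log n/k)$ [12]. The width-independent algorithms of [13] for proportionally fair packing and its dual, a special case of (1), also need a number of iterations proportional to the inverse accuracy. Bregman gradient methods [14] and the primal–dual method [15] have rate $1/k$, with constants that depend on the instance.

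Relative smoothness alone does not permit acceleration [16], and the rate $1/k^2$ observed for Poisson problems in [17] is certified only a posteriori. For recent work on Bregman gradient methods, see [18, 19, 20]. The closest accelerated result that we know is [21], a scale-invariant randomized coordinate method for least squares with nonnegative data. To our knowledge, no rate better than $1/k$ has been proved for (1) by a method based on products with $H$ and $H^T$, uniformly in $H$ and $b$ and with only logarithmic dependence on the dimensions.

The aim of this work is to obtain such a rate. Up to logarithmic factors, our results are as follows.

- The divergence (1) can be minimized to accuracy $\epsilon$ with $\sqrt{N/\epsilon}$ products with $H$ and $H^T$, instead of $N/\epsilon$ (Theorem 1 and Corollary 1). This also covers maximum likelihood mixture weights and log-optimal portfolios.
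- If $H$ has unit column sums and $f_1$ is the TV, then (2) and every subproblem (3) can be solved to duality gap $\epsilon$ with
$$\sqrt{N/\epsilon}+\beta N/\epsilon\tag{4}$$
matrix–vector products (Proposition 1). This count includes all the products with finite difference matrices, and no denoising problem or linear system has to be solved.
- For $0\le\beta\le1$, no method built from such products and from componentwise operations improves on (4) in the worst case (Theorem 2).

At moderate counts the true object has a divergence of about $m/2$ [22], so that tolerances proportional to $m$ are natural. The first term of (4) is then the square root of the mean count per detector.

The method starts from the accelerated entropic scheme of Auslender and Teboulle [23], and two observations remove its need for a Lipschitz constant. The first concerns the detectors on which the auxiliary iterate is much brighter than the current image. The large curvature term that they produce is paid for by a convexity gap which the usual proof discards, provided that no pixel of the auxiliary iterate grows by more than a factor $\sqrt e$ in one step. The second is that this proviso can be enforced by a short *lifting* procedure, which adds flux where the gradient is too negative and pays for itself by decreasing the objective.

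Monotone multiplicative increments, as used in the lifting, come from positive linear programming [24, 25]. Compensating large gradient components by a descent step is an idea of Allen-Zhu and Orecchia [26]. For the TV term we use a kernel of the type introduced by Sherman [27]; see also [28].

The paper is organized as follows. In section 2 we describe the method and prove its rate. In section 3 we use it as the inner solver of the Bregman iteration. In section 4 we prove the lower bound. The proof of one lemma is given in Appendix A.

## 2. The accelerated procedure

Inequalities, products and quotients of vectors are componentwise. We denote by $\mathbf 1$ the vector of ones, by $e_j$ the coordinate vectors and by $\|\cdot\|$ the Euclidean norm. We put

$$\varphi(t)=t-1-\log t\ge0,\qquad t>0.$$

### 2.1. The problem and its dual

We consider a problem that includes (2) and (3) for the TV:

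$$\min_{x\ge0}\ \Phi(x)\equiv f(x)+R(x),\tag{5}$$

$$f(x)=\langle c,x\rangle-\sum_i g_i\log z_i(x),\qquad z(x)=Hx+b,\qquad R(x)=\max_{y\in Y}\langle y,Wx+d\rangle .$$

The following assumptions hold in the whole section.

- $H\ge0$, $b\ge0$, $c>0$, $g>0$, and $z(x)>0$ for $x>0$. Detectors with zero count contribute to (1) only an affine term, so their rows are removed and that term is included in $c$.
- $W$ consists of nonzero blocks of rows $W_l$, and $Y=\prod_lY_l$. Each $Y_l$ is a closed convex subset of the unit ball and contains $0$. There may be no blocks, in which case $R=0$.

The two parameters of the problem are

$$B=N+R(0),\qquad \lambda=\max_j\frac1{c_j}\sum_l\|W_le_j\|.$$

For $u>0$ and $y\in Y$ we define

$$\Psi(u,y)=\sum_i g_i\Big(1+\log\frac{u_i}{g_i}\Big)-\langle u,b\rangle+\langle y,d\rangle,\qquad r(u,y)=c-H^Tu+W^Ty .$$

Expanding the terms, for $x\ge0$ with $z(x)>0$ we find

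$$\Phi(x)-\Psi(u,y)=\sum_i g_i\,\varphi\Big(\frac{u_iz_i(x)}{g_i}\Big)+\big[R(x)-\langle y,Wx+d\rangle\big]+\langle r(u,y),x\rangle.\tag{6}$$

We call $(u,y)$ *feasible* if $r(u,y)\ge0$. In this case $\Psi(u,y)\le\min\Phi$, so that the duality gap $\Phi(x)-\Psi(u,y)$ is a computable bound for the error of $x$.

Taking $c_jx_j$ as new variables changes neither $B$, $\lambda$, $\Psi$ nor the feasible pairs. We therefore describe the method for $c=\mathbf 1$. Let $S$ be the matrix with entries $S_{lj}=\|W_le_j\|/\lambda$. Then

$$S^T\mathbf 1\le\mathbf 1,\qquad \|W_lh\|\le\lambda(S|h|)_l,\qquad \|W^Ty\|_\infty\le\lambda\max_l\|y_l\|.\tag{7}$$

In particular $R$ is $\lambda$-Lipschitz for the $\ell_1$ norm. Moreover $R\ge0$, since $0\in Y$.

**Lemma 1** *Problem (5) has a solution $\widehat x$, and $\|\widehat x\|_1\le B$. The vector $x^{(0)}=(B/n)\mathbf 1$ satisfies*

$$\Phi(x^{(0)})-\Phi(\widehat x)\le B(1+\log n+2\lambda).$$

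*Proof.* The function $\Phi$ is lower semicontinuous and coercive on the orthant, so $\widehat x$ exists. For $0<t<1$ we have $z(t\widehat x)\ge t\,z(\widehat x)$ and $R(t\widehat x)\le R(\widehat x)+(1-t)R(0)$. Hence

$$0\le\Phi(t\widehat x)-\Phi(\widehat x)\le-(1-t)\|\widehat x\|_1-N\log t+(1-t)R(0).$$

Dividing by $1-t$ and letting $t\to1$ gives $\|\widehat x\|_1\le B$. It follows that $\widehat x\le nx^{(0)}$, so $z(\widehat x)\le n\,z(x^{(0)})$ and $f(x^{(0)})-f(\widehat x)\le B+N\log n$. Finally, $R(x^{(0)})-R(\widehat x)\le2\lambda B$. □

### 2.2. The lifting step

The Richardson–Lucy multiplier is

$$E(x)=H^T\frac{g}{z(x)},\qquad\text{so that}\qquad \nabla f(x)=\mathbf 1-E(x).$$

Since $H$ and $b$ are nonnegative,

$$0<x\le x'\ \Longrightarrow\ E(x)\ge E(x')\ge0,\qquad\qquad \langle x,E(x)\rangle\le N.\tag{8}$$

Given $v>0$, a threshold $\theta>0$ and a seed $0<h_0\le N$, the procedure $\mathrm{Lift}(v,\theta,h_0)$ starts from $h=h_0\mathbf 1$ and repeats the following test. It computes

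$$I=\{j:\ E_j(v+2h)>1+\theta\}.$$

If $I$ is empty, it returns $h$. Otherwise it doubles $h_j$ for all $j\in I$. We use the same definition if $h_0>N$; then (8) shows that the first test ends the procedure.

**Lemma 2** *The procedure stops after at most $1+\max\{0,\log_2(N/h_0)\}$ evaluations of $E$. Its output satisfies*

$$E(v+2h)\le(1+\theta)\mathbf 1,\qquad \|h\|_1\le\frac{\Gamma}{1+\theta}+nh_0,\qquad\text{where}\quad \Gamma=\sum_i g_i\log\frac{z_i(v+h)}{z_i(v)}.\tag{9}$$

*Proof.* The vector $h$ increases, so by (8) the sets $I$ decrease. An index that belongs to $I$ at the $t$-th test has therefore been doubled $t-1$ times. For this index, (8) gives $2^th_0=2h_j\le2h_jE_j(v+2h)\le N$. This bounds the number of tests. The first inequality in (9) is the stopping condition.

Suppose that a doubling changes $h$ into $h'$. Then $h'\le2h$, and $h'-h\ge0$ is supported in $I$. By concavity of the logarithm and (8),

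$$\sum_i g_i\log\frac{z_i(v+h')}{z_i(v+h)}\ge\langle E(v+h'),h'-h\rangle\ge\langle E(v+2h),h'-h\rangle\ge(1+\theta)\|h'-h\|_1 .$$

Summing over the doublings and using $z(v+h_0\mathbf 1)\ge z(v)$, we obtain $\Gamma\ge(1+\theta)(\|h\|_1-nh_0)$. □

### 2.3. A substitute for the descent lemma

For $V>0$ we denote by $T_V(s)=-\log V-(s-V)/V$ the tangent of $-\log$ at $V$. The next inequality is the main step of the analysis. Its quadratic term has the denominator $VZ$, where a Taylor expansion would give $V^2$. This matters because $Z/V$ can be of order $1/\tau$.

**Lemma 3** *Let $0<\tau\le1/2$, $P\ge0$ and $X,Z,Z^+>0$, with $\tau Z\le X$ and $Z^+\le\sqrt e\,Z$. Put $V=(1-\tau)X+\tau Z$. Then*

$$-\log\Big((1-\tau)X+\tau Z^++\frac P2\Big)\le-(1-\tau)\log X+\tau T_V(Z^+)+4\tau^2\frac{(Z^+-Z)^2}{VZ}-\frac12\log\Big(1+\frac PV\Big).\tag{10}$$

*Proof.* We set

$$q=\frac{\tau Z}{V},\qquad \rho=\frac{Z^+}{Z}-1,\qquad \pi=\frac PV,\qquad \kappa=\min\{1,2\rho^2\}.$$

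The hypotheses give $q\le1/(2-\tau)\le2/3$ and $-1<\rho\le\sqrt e-1<1/\sqrt2$. The left side of (10) equals $-\log V-\log(1+q\rho+\pi/2)$. We first show that

$$\log(1+q\rho+\pi/2)\ge q\rho-\kappa\,\varphi(1-q)+\tfrac12\log(1+\pi).\tag{11}$$

If $\rho\le0$, then $1+q\rho+\pi/2\ge(1+q\rho)\sqrt{1+\pi}$ and $\log(1+q\rho)=q\rho-\varphi(1+q\rho)$. The series $\varphi(1-t)=\sum_{s\ge2}t^s/s$ gives $\varphi(1+q\rho)\le\rho^2\varphi(1-q)\le\kappa\varphi(1-q)$.

If $\rho>0$, concavity bounds the left side of (11) from below by $\frac12\log(1+2q\rho)+\frac12\log(1+\pi)$. Moreover $\frac12\log(1+2q\rho)\ge q\rho-q^2\rho^2$ and $q^2\rho^2\le2\rho^2\varphi(1-q)=\kappa\varphi(1-q)$. Thus (11) holds in both cases.

Since $T_V$ is affine and $T_V(X)=-\log X-\varphi(X/V)$, we have

$$-\log V-q\rho=T_V\big((1-\tau)X+\tau Z^+\big)=-(1-\tau)\log X+\tau T_V(Z^+)-(1-\tau)\varphi(X/V).\tag{12}$$

The last term is the convexity gap mentioned in the introduction. From $X/V=(1-q)/(1-\tau)$ we obtain

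$$(1-\tau)\varphi(X/V)=\varphi(1-q)+\tau\log(1-q)+\big[\tau+(1-\tau)\log(1-\tau)\big]\ge\varphi(1-q)-2\tau q,$$

because the bracket is nonnegative and $\log(1-q)\ge-2q$ for $0\le q\le2/3$. Using first $\kappa\le1$ and then $\kappa\le2\rho^2$, we find

$$\kappa\varphi(1-q)-(1-\tau)\varphi(X/V)\le2\kappa\tau q\le4\tau q\rho^2=4\tau^2\frac{(Z^+-Z)^2}{VZ}.$$

Together with (11) and (12), this proves (10). □

For positive vectors we write $\chi(\zeta^+,\zeta)=\sum_j(\zeta_j^+-\zeta_j)^2/\zeta_j$.

**Lemma 4** *Let $0<\tau\le1/2$ and $x,\zeta,\zeta^+>0$, with $\tau\zeta\le x$ and $\zeta^+\le\sqrt e\,\zeta$. Put*

$$v=(1-\tau)x+\tau\zeta,\qquad h=\mathrm{Lift}(v,\theta,h_0),\qquad x^+=(1-\tau)x+\tau\zeta^++h/2 .$$

*Let $\ell$ be the affine function tangent to $f$ at $v+2h$, and let $\Gamma$ be as in (9). Then*

$$f(x^+)\le(1-\tau)f(x)+\tau\ell(\zeta^+)+4\tau^2(1+\theta)\chi(\zeta^+,\zeta)+\tfrac12\|h\|_1-\big(\tfrac12-10\tau\big)\Gamma.\tag{13}$$

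*Proof.* Let $\mu=(\zeta^+-\zeta)^2/\zeta$, so that $0\le\mu\le\zeta$. We apply Lemma 3 with

$$X=z_i(x),\qquad Z=z_i(\zeta),\qquad Z^+=z_i(\zeta^+),\qquad P=(Hh)_i .$$

Then $V=z_i(v)$, and the Cauchy–Schwarz inequality gives $(Z^+-Z)^2\le(H\zeta)_i(H\mu)_i\le Z\,(H\mu)_i$. We multiply (10) by $g_i$, sum over $i$ and add $\|x^+\|_1$. If $\ell_v$ is the tangent of $f$ at $v$, the result is

$$f(x^+)\le(1-\tau)f(x)+\tau\ell_v(\zeta^+)+4\tau^2\langle E(v),\mu\rangle+\tfrac12\|h\|_1-\tfrac12\Gamma.\tag{14}$$

It remains to pass from $v$ to $v'=v+2h$. Since $\log(1+2t)\le2\log(1+t)$ for $t\ge0$, we have $\sum_i g_i\log(z_i(v')/z_i(v))\le2\Gamma$. Therefore

$$\ell_v(\zeta^+)-\ell(\zeta^+)=\sum_i g_i\Big[\log\frac{z_i(v')}{z_i(v)}-z_i(\zeta^+)\Big(\frac1{z_i(v)}-\frac1{z_i(v')}\Big)\Big]\le2\Gamma .$$

From $\tau\mu\le\tau\zeta\le v$ and (8) we also get

$$\tau\langle E(v)-E(v'),\mu\rangle\le\langle E(v)-E(v'),v\rangle\le\sum_i g_i\Big(1-\frac{z_i(v)}{z_i(v')}\Big)\le2\Gamma .$$

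Finally, $\langle E(v'),\mu\rangle\le(1+\theta)\chi(\zeta^+,\zeta)$ by (9). Substituting these three bounds in (14) gives (13). □

### 2.4. The multiplicative step

Let $\zeta>0$, $y\in Y$, $s\in\mathbb R^n$, $a>0$ and an integer $J\ge1$ be given. We denote by $\Pi_l$ the projection onto $Y_l$ and define two maps:

$$\mathcal Z(y')_j=\zeta_j\exp\Big(s_j-2^{-J}-a(W^Ty')_j-\frac1{16}\sum_lS_{lj}\big(\|y'_l\|^2-\|y_l\|^2\big)\Big),$$

$$\mathcal Y(\zeta')_l=\Pi_l\Big(\frac{(S\zeta)_l\,y_l+8a(W_l\zeta'+d_l)}{(S\zeta')_l}\Big).$$

The procedure $\mathrm{Update}(\zeta,y,s,a,J)$ starts from $y'=y$ and performs $J$ sweeps

$$\zeta'\leftarrow\mathcal Z(y'),\qquad y'\leftarrow\mathcal Y(\zeta').$$

It returns the last pair, denoted by $(\zeta^+,y^+)$. When there are no blocks, it reduces to $\zeta^+=\zeta\exp(s-2^{-J}\mathbf 1)$.

The sweeps approximate a proximal step for the kernel

$$\psi(\zeta,y)=\sum_j(\zeta_j\log\zeta_j-\zeta_j)+\frac1{16}\sum_l(S\zeta)_l\|y_l\|^2,$$

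a block version of that in [27]. We denote its Bregman distance by $D_\psi$. The next lemma is proved in Appendix A.

**Lemma 5** *For $w\ge0$, $\zeta>0$ and $y,y'\in Y$ we have $D_\psi((w,y'),(\zeta,y))\ge0$. If $a\lambda\le1/8$ and $s\le\frac14\mathbf 1$, then the output of $\mathrm{Update}$ satisfies $0<\zeta^+\le\sqrt e\,\zeta$. Moreover, for all $w\ge0$ and $y'\in Y$,*

$$\begin{aligned}&\langle s,w-\zeta^+\rangle+a\langle y',W\zeta^++d\rangle-a\langle y^+,Ww+d\rangle\\&\qquad\le D_\psi\big((w,y'),(\zeta,y)\big)-D_\psi\big((w,y'),(\zeta^+,y^+)\big)-\tfrac18\chi(\zeta^+,\zeta)+2^{1-J}\|w\|_1 .\end{aligned}\tag{15}$$

### 2.5. The method and its convergence

For $k\ge1$ we put $t_k=k+159$ and, with the convention $1/0=\infty$,

$$a_k=\min\Big\{\frac{t_k}{640},\frac1{8\lambda}\Big\},\qquad A_0=80a_1,\qquad A_k=A_{k-1}+a_k,\qquad \tau_k=\frac{a_k}{A_k},\qquad J_k=\lceil4\log_2t_k\rceil .$$

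---

**Algorithm 1 – Lifted accelerated method**

Set $x^{(0)}=\zeta^{(0)}=(B/n)\mathbf 1$ and $y^{(0)}=0$. For $k=1,\dots,K$:

*Step 1.* Set $v=(1-\tau_k)x^{(k-1)}+\tau_k\zeta^{(k-1)}$.

*Step 2.* Compute $h=\mathrm{Lift}\big(v,\ 1/(4a_k),\ 2^{-J_k}B/n\big)$ and $u^{(k)}=g/z(v+2h)$.

*Step 3.* Compute $(\zeta^{(k)},y^{(k)})=\mathrm{Update}\big(\zeta^{(k-1)},\,y^{(k-1)},\,a_k(H^Tu^{(k)}-\mathbf 1),\,a_k,\,J_k\big)$.

*Step 4.* Set $x^{(k)}=(1-\tau_k)x^{(k-1)}+\tau_k\zeta^{(k)}+h/2$.

*Output.* Let $(\bar u,\bar y)$ be the average of the pairs $(u^{(k)},y^{(k)})$ with weights $a_k$, and let $\omega=\max\{0,-\min_jr_j(\bar u,\bar y)\}$. Return $x^{(K)}$ and $(\widehat u,\widehat y)=(\bar u,\bar y)/(1+\omega)$.

---

**Theorem 1** *Under the assumptions of section 2.1, for every $K\ge1$ the pair $(\widehat u,\widehat y)$ is feasible and*

$$\Phi(x^{(K)})-\min\Phi\ \le\ \Phi(x^{(K)})-\Psi(\widehat u,\widehat y)\ \le\ 21\,B\,(2+\log n)\max\Big\{\frac{1280}{K^2},\frac{16\lambda}{K}\Big\}.\tag{16}$$

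*The $k$-th iteration uses $O(\log(nk))$ products with $H$, $W$, $S$ and their transposes, and as many componentwise operations and projections onto $Y$. The implied constant is absolute.*

*Proof.* The cost follows from Lemma 2, since $N\le B$, and from the definition of $\mathrm{Update}$. We divide the rest of the proof into three parts.

*(a) The parameters.* We have $t_k/(t_k+1)\le a_k/a_{k+1}\le1$. Hence $1/\tau_k\le80+k\le t_k$, and

$$\frac1{\tau_{k+1}}=1+\frac1{\tau_k}\,\frac{a_k}{a_{k+1}}\ge1+\frac1{\tau_k}\,\frac{t_k}{t_k+1}.$$

These two facts show that $\tau_k$ is nonincreasing. Starting from $1/\tau_1=81$, the displayed inequality also gives $1/\tau_k\ge t_k/2$ by induction. Consequently

$$\tau_k(1+4a_k)\le\frac2{t_k}+\frac1{80}\le\frac1{40},\qquad A_k(1+\lambda)\le t_ka_k(1+\lambda)\le t_k^2 .\tag{17}$$

We also have $\tau_k\zeta^{(k-1)}\le x^{(k-1)}$. This is clear for $k=1$. For $k>1$ it follows from Step 4 and $\tau_k\le\tau_{k-1}$.

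*(b) One iteration.* We fix $y\in Y$ and $w\ge0$ with $\|w\|_1\le B$, and put

$$\Phi_y(x)=f(x)+\langle y,Wx+d\rangle,\qquad D_k=D_\psi\big((w,y),(\zeta^{(k)},y^{(k)})\big).$$

We omit the index of $a$, $\tau$, $J$, and write $\theta=1/(4a)$ and $\chi=\chi(\zeta^{(k)},\zeta^{(k-1)})$.

By (9), the vector $s=a(E(v+2h)-\mathbf 1)$ used in Step 3 is at most $\frac14\mathbf 1$. So Lemma 5 applies, and then so does Lemma 4. Since $\langle y,Wh\rangle\le\lambda\|h\|_1$, inequality (13) gives

$$\Phi_y(x^{(k)})\le(1-\tau)\Phi_y(x^{(k-1)})+\tau\big[\ell(\zeta^{(k)})+\langle y,W\zeta^{(k)}+d\rangle\big]+4\tau^2(1+\theta)\chi+\Omega,\tag{18}$$

where $\Omega=\frac{1+\lambda}2\|h\|_1-(\frac12-10\tau)\Gamma$. We have $\lambda\le\theta/2$ and $\theta/(1+\theta)=1/(1+4a)$. Thus (9) and (17) imply

$$\Omega\le\Big(10\tau-\frac1{4(1+4a)}\Big)\Gamma+\frac{1+\lambda}2\,2^{-J}B\le\frac{1+\lambda}2\,2^{-J}B .$$

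The tangent $\ell$ satisfies

$$\langle s,w-\zeta^{(k)}\rangle=a\big(\ell(\zeta^{(k)})-\ell(w)\big),$$

$$\ell(w)+\langle y^{(k)},Ww+d\rangle=\Psi(u^{(k)},y^{(k)})+\langle r(u^{(k)},y^{(k)}),w\rangle .$$

We multiply (18) by $A_k=a/\tau$ and use (15). The coefficient of $\chi$ becomes $\tau(1+4a)-1/8$, which is negative. By (17) and $2^{-J}\le t_k^{-4}$, the terms containing $2^{-J}$ add up to at most $B/t_k^2$. We obtain

$$A_k\Phi_y(x^{(k)})+D_k\le A_{k-1}\Phi_y(x^{(k-1)})+D_{k-1}+a_k\big[\Psi(u^{(k)},y^{(k)})+\langle r(u^{(k)},y^{(k)}),w\rangle\big]+\frac B{t_k^2}.\tag{19}$$

*(c) The duality gap.* Since $w\le n\zeta^{(0)}$ and $y^{(0)}=0$,

$$D_0\le\|w\|_1\log n-\|w\|_1+B+\|w\|_1/16\le B(1+\log n).$$

We sum (19) over $k$, using $D_K\ge0$ and $\sum_kt_k^{-2}\le1$. Since $\Psi$ is concave and $r$ is affine,

$$A_K\Phi_y(x^{(K)})\le A_0\Phi(x^{(0)})+B(2+\log n)+(A_K-A_0)\big[\Psi(\bar u,\bar y)+\langle r(\bar u,\bar y),w\rangle\big].$$

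We now maximize the left side over $y$, which gives $A_K\Phi(x^{(K)})$, and minimize the right side over $w$. The minimum of $\langle r(\bar u,\bar y),w\rangle$ is $-\omega B$.

The output pair is feasible, because $\widehat y\in Y$ and $r(\widehat u,\widehat y)=(r(\bar u,\bar y)+\omega\mathbf 1)/(1+\omega)\ge0$. Since $b\ge0$ and $\langle\bar y,d\rangle\le R(0)$, it satisfies

$$\Psi(\widehat u,\widehat y)\ge\Psi(\bar u,\bar y)-N\log(1+\omega)-\omega R(0)\ge\Psi(\bar u,\bar y)-\omega B .$$

It follows that

$$(A_K-A_0)\big[\Phi(x^{(K)})-\Psi(\widehat u,\widehat y)\big]\le A_0\big[\Phi(x^{(0)})-\min\Phi\big]+B(2+\log n).$$

By Lemma 1 and $A_0\le\min\{20,10/\lambda\}$, the right side is at most $21B(2+\log n)$. Finally,

$$A_K-A_0\ge\sum_{k=1}^K\min\Big\{\frac k{640},\frac1{8\lambda}\Big\}\ge\frac K2\min\Big\{\frac K{640},\frac1{8\lambda}\Big\},$$

and (16) follows. □

**Corollary 1** *Let $H\ge0$, $b\ge0$ and $g\ge0$ be as in the introduction, and let $0<\epsilon\le N$. A vector $x\ge0$ with $f_0(x)\le\min_{x'\ge0}f_0(x')+\epsilon$ can be computed with*

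$$O\Big(\sqrt{\frac{N\log n}{\epsilon}}\ \log\frac{nN}{\epsilon}\Big)$$

*products with $H$ and $H^T$. If $b=0$ and $N=1$, the same bound holds for maximizing $\sum_i g_i\log(Hx)_i$ over the unit simplex to accuracy $\epsilon$.*

*Proof.* For the first statement we take $c=H^T\mathbf 1$, computed before the rows with zero count are removed, and no blocks. Then $\Phi-f_0$ is constant, $\lambda=0$ and $B=N$.

For the second we take $c=\mathbf 1$. With $\bar x=x/\|x\|_1$ we have

$$\Phi(x)=\varphi(\|x\|_1)+1-\sum_i g_i\log(H\bar x)_i ,$$

so it is enough to normalize the output. □

**Remark.** There is no conflict with the lower bound of [16], which concerns arbitrary relatively smooth functions. We have used the nonnegativity of $H$ and the form of the logarithm. The constants in (16) have not been optimized.

## 3. The inexact Bregman iteration for Poisson data

In this section $H$ satisfies the usual normalization $H^T\mathbf 1=\mathbf 1$, and

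$$f_1(x)=\sum_l\|G_lx+\delta_l\|\quad\text{for }x\ge0,\qquad f_1(x)=+\infty\quad\text{otherwise}.$$

For the TV, $G_lx$ is the forward difference gradient at pixel $l$ and $\delta_l=0$. For the hypersurface potential used in [5], one appends a zero row to $G_l$ and puts the smoothing parameter in the corresponding entry of $\delta_l$. Blocks with $G_l=0$ are constant and are omitted. We set

$$\kappa_G=\max_j\sum_l\|G_le_j\|,\qquad \bar N=N+2\beta\sum_l\|\delta_l\| .$$

For the TV of a two-dimensional image, $\kappa_G\le2+\sqrt2$ and $\bar N=N$.

We represent the approximate subgradients in the form $p^{(k)}=G^T\xi^{(k)}-\nu^{(k)}$, with $\|\xi^{(k)}_l\|\le1$ and $\nu^{(k)}\ge0$. The function

$$\Delta_k(x)=f_1(x)-\langle\xi^{(k)},Gx+\delta\rangle+\langle\nu^{(k)},x\rangle$$

is nonnegative and differs from $f_1(x)-\langle p^{(k)},x\rangle$ by a constant. Hence, for any $\tilde x\ge0$, the vector $p^{(k)}$ is a $\Delta_k(\tilde x)$-subgradient of $f_1$ at $\tilde x$. With this tolerance, $\Delta_k(x)$ is exactly the inexact Bregman distance between $x$ and $\tilde x$ defined in [5].

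The $k$-th subproblem is the minimization of $f_0+\beta\Delta_{k-1}$. Up to an additive constant, it is problem (5) with

$$c=\mathbf 1+\beta\nu^{(k-1)},\qquad W=2\beta G,\qquad d=2\beta\delta,\qquad Y_l=\Big\{\tfrac12\big(\xi-\xi^{(k-1)}_l\big):\ \|\xi\|\le1\Big\}.\tag{20}$$

Each $Y_l$ is a ball that contains $0$ and lies in the unit ball, so the projections are explicit.

---

**Algorithm 2 – Inexact Bregman iteration with a duality gap test**

Choose $\beta>0$ and tolerances $0<\epsilon_k\le\bar N$. Set $\xi^{(0)}=0$ and $\nu^{(0)}=0$. For $k=1,2,\dots$:

*Step 1.* Apply Algorithm 1 to (20), obtaining $\tilde x^{(k)}$ and a feasible pair $(\widehat u,\widehat y)$ with duality gap at most $\epsilon_k$.

*Step 2.* Set $\xi^{(k)}=\xi^{(k-1)}+2\widehat y$ and $\nu^{(k)}=r(\widehat u,\widehat y)/\beta$, where $r$ refers to the data (20).

---

The first subproblem is (2). Step 2 gives $p^{(k)}=p^{(k-1)}-(\mathbf 1-H^T\widehat u)/\beta$. This differs from the scheme of [5] in one respect. There the exact gradient of $f_0$ is used, and a residual is allowed in the update. Here there is no residual, and $\mathbf 1-H^T\widehat u$ is an $\epsilon_k$-subgradient of $f_0$, in the manner of [29].

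**Proposition 1** *Under the assumptions of this section, Algorithm 2 has the following properties.*

*(a) The $k$-th subproblem requires at most*

$$K_k=O\Big(\sqrt{\frac{\bar N\log n}{\epsilon_k}}+\frac{\kappa_G\,\beta\bar N\log n}{\epsilon_k}\Big)$$

*inner iterations, each with $O(\log(nK_k))$ products. The constants are absolute.*

*(b) We have $\beta\Delta_k(\tilde x^{(k)})\le\epsilon_k$ and, for all $x\ge0$,*

$$\beta\Delta_k(x)+\beta\Delta_{k-1}(\tilde x^{(k)})+f_0(\tilde x^{(k)})\le f_0(x)+\beta\Delta_{k-1}(x)+\epsilon_k.\tag{21}$$

*(c) For all $x\ge0$,*

$$f_0(\tilde x^{(k)})\le f_0(x)+\frac1k\Big(\beta f_1(x)+3\sum_{i=1}^k i\,\epsilon_i\Big).$$

*(d) Let $\epsilon_k\equiv\epsilon$, and suppose that the object $x^*\ge0$ satisfies $f_0(x^*)\le\gamma$. The first index $k^*$ with $f_0(\tilde x^{(k^*)})\le\gamma+2\epsilon$ satisfies $k^*\le1+\beta f_1(x^*)/\epsilon$. Moreover $\Delta_k(x^*)<\Delta_{k-1}(x^*)$ for $1\le k<k^*$.*

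*Proof.*

(a) For the data (20) we have $c\ge\mathbf 1$, so $\lambda\le2\beta\kappa_G$. Also $B\le\bar N$. The claim follows from Theorem 1.

(b) For $(u,y)=(\widehat u,\widehat y)$, the last two terms in (6) add up to $\beta\Delta_k(x)$. Hence

$$\beta\Delta_k(x)\le\Phi(x)-\Psi(\widehat u,\widehat y)\le\Phi(x)-\Phi(\tilde x^{(k)})+\epsilon_k .$$

This is (21). The choice $x=\tilde x^{(k)}$ gives the other claim.

(c) For $i\ge2$, inequality (21) at step $i$ with $x=\tilde x^{(i-1)}$ gives $f_0(\tilde x^{(i)})\le f_0(\tilde x^{(i-1)})+\epsilon_{i-1}+\epsilon_i$. Therefore $f_0(\tilde x^{(k)})\le f_0(\tilde x^{(i)})+2\sum_{j=i}^k\epsilon_j$ for $1\le i\le k$. Summing (21) and using $\Delta_0=f_1$, we also get

$$\sum_{i=1}^kf_0(\tilde x^{(i)})\le kf_0(x)+\beta f_1(x)+\sum_{i=1}^k\epsilon_i .$$

The two bounds together prove (c).

(d) For $k<k^*$, inequality (21) gives $\beta\Delta_k(x^*)<\beta\Delta_{k-1}(x^*)-\epsilon$. The claim follows from $\Delta_k\ge0$ and $\Delta_0=f_1$. □

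Parts (c) and (d) are the counterparts of the convergence and semi-convergence properties in [3, 5], and they follow by the same argument. The new part is (a). Its bound depends neither on the blur, nor on the background, nor on the subgradient accumulated in the previous steps.

## 4. Optimality of the rate

We now consider (2) with $b=0$ and the one-dimensional TV $f_1(x)=\|Gx\|_1$, where $(Gx)_j=x_{j+1}-x_j$.

A *local method* stores vectors of three kinds, indexed by the pixels, the detectors and the pairs of adjacent pixels. Initially it has $g$ and the constant vectors. It creates new vectors by two operations:

- it applies one function, the same at every index, to the corresponding components of finitely many stored vectors of the same kind;
- it multiplies a stored vector by $H$, $G$, $|G|$ or one of their transposes.

The output is a stored nonnegative pixel vector, and only the products are counted. The functions are arbitrary and may depend on the whole instance, so that all steplength rules and line searches are allowed. The class contains Algorithm 1, and also the EM iteration and the methods of [6, 7, 15] in their explicit forms, started from constant vectors. It excludes direct solvers for linear systems.

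The construction below adapts the chain argument of [8].

**Theorem 2** *Let $T$ and $s$ be positive integers, and let $n=4T+406$. There are a nonnegative matrix $H$ with $n$ columns and $H^T\mathbf 1=\mathbf 1$, and integer data with total count $N=sn$, with the following property. For every $0\le\beta\le1$, the output $x$ of any local method that uses at most $T$ products satisfies*

$$f_0(x)+\beta f_1(x)-\min_{x'\ge0}\big(f_0(x')+\beta f_1(x')\big)\ \ge\ \frac{N}{12n^2}+\frac{\beta N}{n}.\tag{22}$$

*Proof.* Let $L=2T+3$, so that $n=2L+400$. From left to right, the signal consists of a left arm of $L$ pixels, $200$ dark pixels, $200$ bright pixels and a right arm of $L$ pixels. Each dark or bright pixel has its own detector, with weight $1$ and count $0$ or $2s$ respectively.

We number the pixels of each arm outward, by $j=1,\dots,L$. Let $w_{2j-1}$ be the value of the $j$-th pixel of the right arm, and $w_{2j}$ that of the $j$-th pixel of the left arm. We put $w_0=w_{2L+1}=0$. For $i=1,\dots,2L+1$, a further detector measures $(w_{i-1}+w_i)/2$. Its count is $s$ if $i\le2L$, and $0$ if $i=2L+1$.

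The columns of $H$ sum to one, and $N=sn$. Let $x^\circ$ be equal to $0$ on the left half of the signal and to $2s$ on the right half. It fits the data exactly, so the minimum in (22) is at most $2\beta s$.

We assign the position $j$ to the $j$-th pixel of either arm, the position $j+\frac12$ to the pair formed by its pixels $j$ and $j+1$, and the position $i/2$ to the $i$-th detector of the chain. We claim that, after $t$ products, every stored vector is constant on the indices with position in $[t+2,L-1-t]$.

This is true for $t=0$, and componentwise operations preserve it. In the range considered, each of the six matrices couples only positions at distance at most $1$, and its rows all have the same sum. The claim follows by induction. In particular, the output has the same value at the two pixels of position $T+2$.

Let $w^\circ$ correspond to $x^\circ$, and let $\rho_i=(w_{i-1}+w_i)/2-s$ for $i\le2L$. Then

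$$|w_i-w_i^\circ|\le|w_{i-1}-w_{i-1}^\circ|+2|\rho_i| .$$

One of the two pixels of position $T+2$ differs from $x^\circ$ by at least $s$. Hence $\sum_i|\rho_i|\ge s/2$. We may assume that $f_0(x)$ is finite. We use $\varphi(1+t)\ge\varphi(1+|t|)$, Jensen's inequality, and $\varphi(1+t)\ge t^2/3$ for $0\le t\le1/2$, to obtain

$$f_0(x)\ge s\sum_{i=1}^{2L}\varphi\Big(1+\frac{|\rho_i|}s\Big)\ge2Ls\,\varphi\Big(1+\frac1{4L}\Big)\ge\frac s{24L}\ge\frac s{12n}.\tag{23}$$

The right side of (22) equals $s/(12n)+\beta s$. If $f_0(x)>6s$, the left side exceeds $4s$, and the proof is complete.

Otherwise, some dark pixel has a value $x_-\le0.03s$, and some bright pixel has a value $x_+$ with $2s\,\varphi(x_+/(2s))\le0.03s$. Since $\varphi(t)\ge(1-t)^2/2$ for $t\le1$, we get $x_+\ge1.6s$. The signal passes through $x_-$ and $x_+$ between two pixels of equal value, so

$$f_1(x)\ge2(x_+-x_-)\ge3s .$$

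Together with (23) and the bound $2\beta s$ for the minimum, this proves (22). □

On these instances the lower bound is of order $N(T^{-2}+\beta T^{-1})$. For large $T$, Algorithm 1 with $T$ products has an error

$$O\big(N(T^{-2}\log^3T+\beta T^{-1}\log^2T)\big).$$

Thus (4) is the worst-case complexity of the KL–TV model for local methods, up to logarithmic factors.

## 5. Conclusions

We have shown that the Poisson likelihood can be maximized at an accelerated rate, uniformly over all nonnegative imaging matrices and backgrounds. The method is an accelerated multiplicative iteration, with a lifting step that takes the place of a Lipschitz constant. It extends to TV and hypersurface regularization and returns a duality gap. This gives an a priori bound for the cost of every step of an inexact Bregman iteration. For the KL–TV model with $0\le\beta\le1$, the bound is optimal among local methods up to logarithmic factors.

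These are worst-case results in exact arithmetic. The constants are large, and we have not compared the method numerically with the solvers used in [5]; an adaptive choice of $a_k$ would probably be needed in practice. The lower bound concerns a single subproblem, and it does not exclude savings from warm starts across the outer steps. The quadratic regularization terms considered in [5] are not covered. It also remains open whether the logarithmic cost of the lifting can be avoided.

## Appendix A.

We give the proof of Lemma 5.

*Proof.*

*(a) The kernel.* Let $\mathrm{kl}(p,q)=p\log(p/q)-p+q$ and $\mathrm{KL}(w,\zeta)=\sum_j\mathrm{kl}(w_j,\zeta_j)$. Taylor's formula gives

$$\mathrm{kl}(p,q)\ge\frac{(p-q)^2}{2\max\{p,q\}}.\tag{A.1}$$

With $\sigma'=Sw$ and $\sigma=S\zeta$, a direct computation yields

$$D_\psi\big((w,y'),(\zeta,y)\big)=\mathrm{KL}(w,\zeta)+\frac1{16}\sum_l\Big[\sigma'_l\|y'_l-y_l\|^2+2(\sigma'_l-\sigma_l)\langle y_l,y'_l-y_l\rangle\Big].$$

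For a fixed $l$, let $\rho=\|y'_l-y_l\|\le2$, $\alpha=|\sigma'_l-\sigma_l|$ and $M=\max\{\sigma_l,\sigma'_l\}$. The bracket is at least

$$(M-\alpha)\rho^2-2\alpha\rho\ \ge\ M\rho^2-4\alpha\rho\ \ge\ -4\alpha^2/M\ \ge\ -8\,\mathrm{kl}(\sigma'_l,\sigma_l).$$

The function $\mathrm{kl}$ is jointly convex and positively homogeneous, and $S^T\mathbf 1\le\mathbf 1$. Hence $\sum_l\mathrm{kl}(\sigma'_l,\sigma_l)\le\mathrm{KL}(w,\zeta)$, and

$$D_\psi\big((w,y'),(\zeta,y)\big)\ge\tfrac12\mathrm{KL}(w,\zeta)\ge0.\tag{A.2}$$

*(b) The growth of $\zeta$.* By (7), the exponent in the definition of $\mathcal Z$ is at most $\frac14+\frac18+\frac1{16}<\frac12$. Thus $\zeta^+\le\sqrt e\,\zeta$. From (A.1) and (A.2) we then get

$$D_\psi\big((\zeta^+,y^+),(\zeta,y)\big)\ge\tfrac18\chi(\zeta^+,\zeta).\tag{A.3}$$

*(c) The sweeps.* We write $|y|_*=\max_l\|y_l\|$. For $y',y''\in Y$, (7) gives

$$\|\log\mathcal Z(y')-\log\mathcal Z(y'')\|_\infty\le\big(a\lambda+\tfrac18\big)|y'-y''|_*\le\tfrac14|y'-y''|_* .\tag{A.4}$$

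Next, let $\eta'=\Pi_l(q'/\sigma')$ and $\eta''=\Pi_l(q''/\sigma'')$, with scalars $\sigma'\ge\sigma''>0$. Adding the variational inequalities of the two projections, we obtain

$$\sigma'\|\eta'-\eta''\|^2\le\langle q'-q''-(\sigma'-\sigma'')\eta'',\ \eta'-\eta''\rangle .$$

Since $\|\eta''\|\le1$, it follows that

$$\|\eta'-\eta''\|\le\frac{\|q'-q''\|+|\sigma'-\sigma''|}{\max\{\sigma',\sigma''\}}.$$

We apply this to $\mathcal Y$, using (7), $8a\lambda\le1$ and the inequality $|p-q|\le\frac{p+q}2|\log p-\log q|$:

$$\|\mathcal Y(\zeta')_l-\mathcal Y(\zeta'')_l\|\le\frac{2\,(S|\zeta'-\zeta''|)_l}{\max\{(S\zeta')_l,(S\zeta'')_l\}}\le2\|\log\zeta'-\log\zeta''\|_\infty .$$

Hence $\mathcal Y\circ\mathcal Z$ is a contraction of $Y$ with ratio $1/2$, and the last sweep changes $y'$ by at most $2^{2-J}$. By (A.4),

$$\|\log\zeta^+-\log\mathcal Z(y^+)\|_\infty\le2^{-J}.$$

*(d) The inequality.* By the last bound and the definition of $\mathcal Z$,

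$$\nabla_\zeta\psi(\zeta^+,y^+)-\nabla_\zeta\psi(\zeta,y)=s-aW^Ty^++\eta,\qquad -2^{1-J}\mathbf 1\le\eta\le0 .$$

Since $y^+=\mathcal Y(\zeta^+)$, for every $y'\in Y$ we have

$$\langle\nabla_y\psi(\zeta^+,y^+)-\nabla_y\psi(\zeta,y),\ y'-y^+\rangle\ge a\langle W\zeta^++d,\ y'-y^+\rangle .$$

The three-point identity for Bregman distances now gives

$$\begin{aligned}&D_\psi\big((w,y'),(\zeta,y)\big)-D_\psi\big((w,y'),(\zeta^+,y^+)\big)-D_\psi\big((\zeta^+,y^+),(\zeta,y)\big)\\&\qquad\ge\langle s-aW^Ty^++\eta,\ w-\zeta^+\rangle+a\langle W\zeta^++d,\ y'-y^+\rangle\\&\qquad=\langle s,w-\zeta^+\rangle+a\langle y',W\zeta^++d\rangle-a\langle y^+,Ww+d\rangle+\langle\eta,w-\zeta^+\rangle .\end{aligned}$$

Finally, $\langle\eta,w-\zeta^+\rangle\ge\langle\eta,w\rangle\ge-2^{1-J}\|w\|_1$. Together with (A.3), this proves (15). □
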